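\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Generic Well-Posedness of Novel View Synthesis\\ with Spherical Harmonic Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Splat models of a 3D scene fit a density and a view-dependent color to images, and the color can compensate for a wrong density. We prove that this ambiguity disappears for smooth, compactly supported scenes under exact volume rendering, provided that colors have finite spherical harmonic degree and the smooth background is generic. One generic background works for every windowed splat scene. Views from an arbitrarily thin band of directions then determine its density and all other views, among all smooth compactly supported scenes of any finite degree. For a fixed degree and a bound on derivatives of the density, the recovery is Lipschitz stable with a finite loss of derivatives. Smoothness-constrained least squares over splats therefore recovers geometry and novel views from $n$ noisy pixels at rate $n^{-1/2+\eps}$. We also show that one generic illumination determines the extinction of a smooth multiply scattering medium whose unknown scattering kernel has finite degree.
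\end{abstract}

\section{Introduction}

Radiance fields \cite{nerf} and Gaussian splats \cite{kerbl} are trained on photographs alone, yet they are used as if they had recovered the scene. They are rendered from new viewpoints, and their densities are read as geometry. Daniels and Rigollet \cite{DR} separate this practice into a model, an optimization algorithm and an inverse problem, and they analyze the first two. For the third they record the forward map, which sends a density $\sigma$ and a color $s$ to
\[
\int_0^\infty s(x+t\omega,\omega)\,\sigma(x+t\omega)\,e^{-\int_0^t\sigma(x+r\omega)\,dr}\,dt .
\]
Here $\omega$ is the viewing direction and $s(x,\cdot)$ is a sum of spherical harmonics of degree at most $L$. They do not address whether this map can be inverted.

If the color may depend arbitrarily on $\omega$, it cannot: any positive density can be painted so as to reproduce the images. This is the \emph{shape--radiance ambiguity}, and limited angular capacity is the usual explanation of why fitted models escape it \cite{nerfpp}. \textbf{Our goal is to prove this explanation for the full nonlinear problem}, with no assumption that the competing scene is close to the true one, or that it is made of splats. We work with smooth, compactly supported scenes in front of a smooth background, called the sky. We make four contributions.

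\begin{enumerate}
\item We introduce a pointwise condition on the light in a scene, called \emph{richness}. Under a generic sky, every windowed splat scene is rich at every degree (Theorem \ref{thm:gen}).
\item We prove that views from a thin band of directions determine the density of a rich scene and all its other views, and we describe exactly what remains undetermined in the color (Theorem \ref{thm:uniq}). We prove a matching stability estimate under an a priori bound on the competing density (Theorem \ref{thm:stab}).
\item We deduce a nearly parametric rate for smoothness-constrained splat regression of a rich scene. It holds for the density and for views far outside the training distribution (Corollary \ref{cor:rate}).
\item We treat media with multiple scattering of finite degree, lit by one generic sky. The extinction is determined, and so is the scattering coefficient if the phase function is a known positive polynomial and the sky is positive (Theorem \ref{thm:scat}).
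\end{enumerate}

For a prescribed sky, such as the black one implicit in the formula above, our conclusion is weaker. It holds for generic colors, and it requires the density to be known outside a compact subset of $\{\sigma>0\}$.

\section{Related Work}

\textbf{Shape--radiance ambiguity.} Baker, Sim and Kanade \cite{BSK} study uniqueness for opaque Lambertian surfaces. Zhang et al.\ \cite{nerfpp} argue informally that wrong geometry forces complicated view dependence. For opaque surfaces, Wang and Miller \cite{WM} identify a window of harmonic degrees in which the true surface fits better than a misaligned one. The closest work on volumes is by Zhou \cite{Zhou}, who relates the hiding of density changes to the harmonic content of the light arriving from behind. That paper finds a positive gain at every finite degree for generic reference scenes, and constructs exact ambiguities at degree two. Richness is a condition of the same kind. We know of no earlier global uniqueness theorem for smooth volumes with view-dependent color.

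\textbf{Attenuated ray transforms.} For $L=0$ and a black sky, the problem is the identification problem of emission tomography. Stefanov \cite{Stef} proves local uniqueness and stability results in the plane and exhibits radial counterexamples. Our identity \eqref{eq:diff} is the one he uses. Our subject is $L\ge1$, where planar slices give no Lipschitz control (Proposition \ref{prop:amb}) and the color has a gauge freedom. For \emph{known} attenuation this gauge is familiar from tensor tomography \cite{PSUZ,BM}. Working at a convex point with an exponential weight is an idea of Uhlmann and Vasy \cite{UV}. We replace their microlocal calculus by Fourier series on a shifted lattice, a device due to H\"ahner \cite{Hah}.

\textbf{Inverse transport.} The classical uniqueness theorems for scattering media use the response to every incoming illumination \cite{CS,Bal}. Passive imaging, such as cloud tomography \cite{Levis}, has only one illumination. Theorem \ref{thm:scat} concerns that situation.

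\section{The Inverse Problem for Splat Scenes}

We write $B_r$ for the open ball of radius $r$ in $\R^3$ and $B=B_1$. The space $\cP_L$ consists of the restrictions to $S^2$ of polynomials of degree at most $L$, and $\cP_{-1}=\{0\}$. Complex coefficients are allowed in the proofs. We write $X=\omega\cdot\nabla_x$, and the dot product on $\C^3$ is bilinear. We treat one color channel, which suffices to determine the density.

\begin{defn}[Scenes and images]
A \emph{scene of degree $L$} is a pair of real functions $\sigma\in C^\infty(\R^3)$ and $f\in C^\infty(\R^3;\cP_L)$ that vanish outside $B$. A \emph{sky} is a real function $E\in C^\infty(S^2)$. The \emph{radiance} is
\begin{equation}\label{eq:rte}
u(x,\omega)=\int_0^\infty f(x+t\omega,\omega)\,e^{-\int_0^t\sigma(x+r\omega)dr}\,dt+\cT(x,\omega)E(\omega),
\qquad \cT=e^{-\int_0^\infty\sigma(x+r\omega)dr}.
\end{equation}
The \emph{image} in direction $\omega$ is $I(y,\omega)=u(y-2\omega,\omega)$, for $y\perp\omega$. Fix any $\gamma\in(0,1)$. The \emph{training directions} and \emph{training rays} are
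\[
\Sigma=\{\omega\in S^2:|\omega_3|<\gamma\},\qquad
\Gamma=\{(y,\omega):\omega\in\Sigma,\ y\perp\omega,\ |y|<2\}.
\]
\end{defn}

In rendering $f=\sigma s$, but we need neither this factorization nor any sign condition. Scenes are always compared under the same sky, which is directly visible for $|y|\ge1$.

\begin{defn}[Splat scenes]
Fix a smooth probability density $\rho$ on $\R^3$, such as the Gaussian, and a window $\chi_0\in C_c^\infty(B)$. As in \cite{DR}, a finite splat model is a function $\sum_{i=1}^kv_i\,\rho(A_i^{-1}(x-b_i))\,|\det A_i|^{-1}$. A \emph{splat scene} of degree $L$ has $\sigma=\chi_0h$ and $f=\sigma s$, where $h$ and $s$ are finite splat models with values in $\R$ and $\cP_L$.
\end{defn}

\subsection{Ambiguity and Richness}

The radiance is the unique solution of $Xu=\sigma u-f$ that equals $E$ far ahead on each ray. For a second scene $(\sigma',f')$, subtraction gives the exact identity
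\begin{equation}\label{eq:diff}
(X-\sigma')(u'-u)=(\sigma'-\sigma)\,u+(f-f').
\end{equation}
It shows which restrictions a positive result must have.

\begin{prop}[Obstructions]\label{prop:amb}
Let $(\sigma,f)$ be a scene of degree $L$.
\begin{enumerate}
\item[(a)] For any $\sigma'$, the smooth emission $f'=f+(\sigma'-\sigma)u$ gives the same radiance.
\item[(b)] If $u(x,\cdot)\in\cP_L$ on an open subset of $B$, then every smooth change of density supported there is hidden by an emission of degree $L$. An example is the empty scene under a sky in $\cP_L$.
\item[(c)] Let $L\ge1$, and let $\Gamma_0\subset\Gamma$ consist of the rays with $\omega_3=0$. For no $m$ and $C$ does $\|\sigma'-\sigma\|_\infty\le C\|I'-I\|_{C^m(\Gamma_0)}$ hold for all nearby scenes of degree $L$.
\end{enumerate}
\end{prop}

So the degree must be restricted, the band must have positive width for stability, and the radiance must not be a polynomial of low degree. We need a stronger form of the last condition. For $g\in C^\infty(S^2)$ and $e\in S^2$, put
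\[
g_e(y)=g\bigl(y+\sqrt{1-|y|^2}\,e\bigr)+g\bigl(y-\sqrt{1-|y|^2}\,e\bigr),\qquad y\perp e,\quad |y|<1.
\]
Let $c_j(g;e,\cdot)$ be the homogeneous Taylor polynomial of degree $j$ of $g_e$ at $0$. It can be evaluated at any $v\in\C^3$ with $v\cdot e=0$. If $g\in\cP_L$, then $g_e$ is a polynomial of degree at most $L$, so $c_j=0$ for $j>L$.

\begin{defn}[Richness]
The function $g$ is \emph{$L$-rich} if for every $e\in S^2$ and every nonzero $v\in\C^3$ with $v\cdot e=0$, there is $j>L$ with $c_j(g;e,v)\ne0$. A scene is \emph{$L$-rich on $K\subset\R^3$} if $u(x,\cdot)$ is $L$-rich for all $x\in K$.
\end{defn}

Thus a rich function does not agree to infinite order with an element of $\cP_L$ along any great circle, real or complex.

\begin{thm}[Richness is generic]\label{thm:gen}\leavevmode
\begin{enumerate}
\item[(a)] Fix a scene, a sky $E_0$ and $L\ge0$. For almost every $Y\in\cP_{L+8}$, the scene is $L$-rich on $\R^3$ under the sky $E_0+Y$.
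\item[(b)] There is a dense $G_\delta$ set $\mathcal E\subset C^\infty(S^2)$ such that, under each sky in $\mathcal E$, every splat scene is $L$-rich on $\bar B$ for every $L$.
\item[(c)] Fix any sky, a density $\sigma$ and a compact set $K\subset\{\sigma>0\}$. The colors $s$ for which $(\sigma,\sigma s)$ is $L$-rich on $K$ form an open dense subset of $C^\infty(\bar B;\cP_L)$.
\end{enumerate}
\end{thm}

By (a), no fine background texture is needed. Proposition \ref{prop:amb} and Theorem \ref{thm:gen} are proved in Appendix \ref{app:gen}.

\subsection{Uniqueness and Stability}

The next two theorems are the main results. In both, only one of the two scenes is assumed rich.

\begin{thm}[Global uniqueness]\label{thm:uniq}
Let $(\sigma,f)$ and $(\sigma',f')$ be scenes of degree $L$, and let the first be $L$-rich on $\supp(\sigma'-\sigma)$. Then $I'=I$ on $\Gamma$ if and only if
\[
\sigma'=\sigma\qquad\text{and}\qquad f'=f-(X-\sigma)p
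\]
for some $p\in C^\infty(\R^3;\cP_{L-1})$ vanishing outside $B$. In that case $u'=u+p$, and $I'=I$ in every direction.
\end{thm}

Combining this with Theorem \ref{thm:gen}(b) gives a statement with no exceptional splat scenes.

\begin{cor}
Fix a sky in $\mathcal E$ and a splat scene with any number of splats. Every scene of any finite degree with the same images on $\Gamma$ has the same density, and the same images in all directions.
\end{cor}

\begin{thm}[Stability]\label{thm:stab}
Let $(\sigma,f)$ have degree $L$ and be $L$-rich on a nonempty compact set $K\subset\bar B$. There is an integer $m$, and for each $R$ a constant $C$, such that
\[
\|\sigma'-\sigma\|_\infty+\sup_{\omega\in S^2,\ y\perp\omega}|I'-I|\ \le\ C\,\|I'-I\|_{C^m(\Gamma)}
\]
for every scene $(\sigma',f')$ of degree $L$ with $\sigma'=\sigma$ outside $K$ and $\|\sigma'\|_{C^m}\le R$. The constants depend on the first scene, the sky, $K$, $L$ and $\gamma$.
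\end{thm}

For $K=\bar B$ the support condition is automatic. The supremum on the left includes views from directly above, although all training views are nearly horizontal.

The proofs are in Appendices \ref{app:uniq} and \ref{app:stab}. To see the idea, freeze $u(x,\cdot)=g$ in \eqref{eq:diff}, drop the attenuation, and take a Fourier transform at a complex frequency $\zeta$. This gives $(\omega\cdot\zeta)W=Ag+P$, where $A\in\C$ represents the density error and $P\in\cP_L$ the emission error. On the complex great circle $\omega\cdot\zeta=0$, richness forces $A=0$. The difficulty is that division by $\omega\cdot\zeta$ is not uniformly bounded as $\zeta$ approaches a real direction. We therefore keep only a finite Taylor expansion across the equator, rescale it at each frequency, and fix the gauge in a way that commutes with the rescaling.

\section{Applications}

Both applications are proved in Appendix \ref{app:appl}.

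\subsection{Splat Regression from Noisy Pixels}

Suppose that we observe $Y_i=I(Z_i)+\xi_i$ for $i\le n$. The rays $Z_i$ are uniform on $\Gamma$, the errors $\xi_i$ are standard Gaussian, and all are independent. Let $\mathcal C_{M,R}$ be the set of splat scenes of degree $L$, with any number of splats, such that $\|\sigma'\|_{C^M}+\|f'\|_{C^M}\le R$. Let $(\hat\sigma,\hat f)$ be an estimator in $\mathcal C_{M,R}$ that minimizes $\frac1n\sum_i(Y_i-I'(Z_i))^2$ over this set to within $1/n$.

\begin{cor}[Recovery of geometry and novel views]\label{cor:rate}
Let the true scene be $\sigma=\chi_0h$, $f=\sigma s$, with $h$ and $s$ smooth and $s$ valued in $\cP_L$. Assume it is $L$-rich on $\bar B$. For every $\eps>0$ there is $M$ such that, for every $R>\|\sigma\|_{C^M}+\|f\|_{C^M}$,
\[
\|\hat\sigma-\sigma\|_\infty+\sup_{\omega\in S^2,\ y\perp\omega}|\hat I-I|=O_{\mathbb P}(n^{-1/2+\eps}).
\]
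\end{cor}

\subsection{Multiple Scattering under a Single Illumination}

Physical media scatter light rather than emit it. A \emph{medium of degree $L$} consists of smooth functions $\sigma(x)$ and $\mathsf k(x,\omega,\omega')\ge0$ that vanish for $x\notin B$, with $\mathsf k(x,\cdot,\omega')\in\cP_L$ and $\int\mathsf k\,d\omega'\le\sigma$. Its radiance is the bounded continuous solution of \eqref{eq:rte} with
\begin{equation}\label{eq:scat}
f(x,\omega)=\int_{S^2}\mathsf k(x,\omega,\omega')\,u(x,\omega')\,d\omega'.
\end{equation}
All orders of scattering are included, and the coefficients need not be small.

\begin{thm}[One illumination suffices]\label{thm:scat}
For each medium of finite degree there is a dense $G_\delta$ set of skies $E$ with the following property. If another medium of any finite degree has the same images on $\Gamma$ under $E$, then $\sigma'=\sigma$.

Suppose in addition that $E>0$, $\mathsf k=\sigma_s(x)\Phi(\omega\cdot\omega')$ and $\mathsf k'=\sigma_s'(x)\Phi(\omega\cdot\omega')$, where $\Phi$ is a polynomial that is positive on $[-1,1]$. Then also $\sigma_s'=\sigma_s$.
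\end{thm}

The second part covers Rayleigh scattering, where $\Phi(t)$ is proportional to $1+t^2$. The proof shows that the medium is a rich scene of finite degree. So an exact fit by a scene of finite degree recovers the physical extinction, even though it does not model scattering.

\section{Conclusion}

For smooth, compactly supported scenes under a generic sky, finite harmonic degree removes the shape--radiance ambiguity. What remains is a freedom in the color that no exterior camera can see.

Our results concern the rendering integral with known rays, not its $\alpha$-blending approximation. The constants come from compactness and are not explicit. Corollary \ref{cor:rate} describes near-minimizers of the loss, and does not say that the gradient flows of \cite{DR} find them. For a black sky, we have not removed the assumption that the density is known outside a compact subset of $\{\sigma>0\}$.

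\begin{thebibliography}{99}\small
\bibitem{BSK} S. Baker, T. Sim, T. Kanade. When is the shape of a scene unique given its light-field: a fundamental theorem of 3D vision? \emph{IEEE Trans. PAMI} 25, 2003.
\bibitem{Bal} G. Bal. Inverse transport theory and applications. \emph{Inverse Problems} 25, 2009.
\bibitem{BM} G. Bal, F. Monard. Inverse source problems in transport via attenuated tensor tomography. arXiv:1908.06508.
\bibitem{CS} M. Choulli, P. Stefanov. An inverse boundary value problem for the stationary transport equation. \emph{Osaka J. Math.} 36, 1999.
\bibitem{DR} M. Daniels, P. Rigollet. Splat regression models. arXiv:2511.14042.
\bibitem{Hah} P. H\"ahner. A periodic Faddeev-type solution operator. \emph{J. Differential Equations} 128, 1996.
\bibitem{kerbl} B. Kerbl, G. Kopanas, T. Leimk\"uhler, G. Drettakis. 3D Gaussian splatting for real-time radiance field rendering. \emph{ACM Trans. Graph.} 42, 2023.
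\bibitem{KT} A. Kolmogorov, V. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{Levis} A. Levis, Y. Schechner, A. Aides, A. Davis. Airborne three-dimensional cloud tomography. \emph{ICCV}, 2015.
\bibitem{nerf} B. Mildenhall et al. NeRF: representing scenes as neural radiance fields for view synthesis. \emph{ECCV}, 2020.
\bibitem{PSUZ} G. Paternain, M. Salo, G. Uhlmann, H. Zhou. The geodesic X-ray transform with matrix weights. arXiv:1605.07894.
\bibitem{Smith} K. T. Smith. Formulas to represent functions by their derivatives. \emph{Math. Ann.} 188, 1970.
\bibitem{Stef} P. Stefanov. The identification problem for the attenuated X-ray transform. arXiv:1105.1489.
\bibitem{UV} G. Uhlmann, A. Vasy. The inverse problem for the local geodesic ray transform. \emph{Invent. Math.} 205, 2016.
\bibitem{WM} S. Wang, D. J. Miller. When 3D Gaussian splatting recovers real surfaces. arXiv:2608.30054.
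\bibitem{nerfpp} K. Zhang, G. Riegler, N. Snavely, V. Koltun. NeRF++: analyzing and improving neural radiance fields. arXiv:2010.07492.
\bibitem{Zhou} J. Zhou. Appearance compensation in volume rendering. arXiv:2610.15030.
\end{thebibliography}

\appendix

\section{Ambiguity and Genericity}\label{app:gen}

\begin{proof}[Proof of Proposition \ref{prop:amb}]
In (a), $u$ solves $Xu=\sigma'u-f'$. In the situation of (b), this $f'$ has degree $L$.

For (c), fix a real nonzero $\varphi\in C_c^\infty(B)$. Every smooth function on the circle $\omega_3=0$ is an element of $\operatorname{span}\{1,\omega_2\}$ plus $\omega_1$ times a smooth function. So on this circle we can solve recursively
\[
i\omega_1w_1-F_0=\varphi u,\qquad i\omega_1w_{j+1}-F_j=-(X-\sigma)w_j,
\]
with $w_j,F_j$ smooth and supported in $\supp\varphi$, and $F_j(x,\cdot)\in\operatorname{span}\{1,\omega_2\}$. Put
\[
\alpha=\varphi\cos\lambda x_1,\qquad
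w=\Re\sum_{j=1}^{m+1}\lambda^{-j}e^{i\lambda x_1}w_j,\qquad
F=\Re\sum_{j=0}^{m}\lambda^{-j}e^{i\lambda x_1}F_j .
\]
Then $(X-\sigma)w=\alpha u+F+O(\lambda^{-1})$ in $C^m$. By \eqref{eq:diff}, the derivative $\dot u$ of the radiance of $(\sigma+\eps\alpha,f-\eps F)$ at $\eps=0$ solves $(X-\sigma)\dot u=\alpha u+F$. Since $w$ is supported in $B$, integration along rays gives $\|\dot I\|_{C^m(\Gamma_0)}=O(\lambda^{-1})$. But $\|\alpha\|_\infty\to\|\varphi\|_\infty$ as $\lambda\to\infty$.
\end{proof}

We next reduce richness to a compact family of tests. After multiplying $v$ by a phase we have $v\cdot v\ge0$, which means $\Re v\perp\Im v$ and $|\Re v|\ge|\Im v|$. By homogeneity it is thus enough to test
\begin{equation}\label{eq:tests}
v=e'+i\beta\,e\times e',\qquad (e,e')\text{ orthonormal},\quad |\beta|\le1 .
\end{equation}
These tests form a compact subset of the four-dimensional manifold $SO(3)\times\R$, and $e'\cdot v=1$. Hence richness on a compact set is witnessed by indices $j\le J$ for some finite $J$. We then say \emph{$(L,J)$-rich}. This property persists under small $C^J$ perturbations of $u$.

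\begin{lem}\label{lem:trans}
Let $Z$ be a second countable manifold of dimension less than $r$, and $V$ a finite-dimensional real vector space. Let $\Psi:Z\times V\to\R^r$ be smooth, with each $\Psi(z,\cdot)$ affine and onto. Then $\Psi(\cdot,Y)$ has no zero for almost every $Y\in V$.
\end{lem}

\begin{proof}
The set $\Psi^{-1}(0)$ is a manifold of dimension less than $\dim V$, so its projection to $V$ is null.
\end{proof}

If $V$ is infinite-dimensional and $\Psi(z,\cdot)$ is onto for all $z$ in a compact set, then a finite-dimensional subspace of $V$ already has this property on a neighborhood of that set. The lemma then gives arbitrarily small $Y$ for which there is no zero on the compact set.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Consider a smooth family of scenes indexed by $\theta$ in a manifold of dimension $D$. Let $r=D+8$, and use the sky $E_0+Y$ with $Y\in\cP_{L+r}$. Define
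\begin{equation}\label{eq:Psi}
\Psi=\bigl(\Re\,c_j(u_\theta(x,\cdot);e,v)\bigr)_{L<j\le L+r},
\end{equation}
with $v$ given by \eqref{eq:tests} and $\beta\in\R$. The variables $(\theta,x,e,e',\beta)$ range over a manifold of dimension $D+7$.

Adding $Y$ to the sky adds $\cT Y$ to $u$. For $Y=(e'\cdot\omega)^l$ we have $(\cT Y)_e(y)=(e'\cdot y)^l\,\cT_e(y)$. So $c_j(\cT Y;e,v)$ vanishes for $j<l$, and equals $\cT(x,e)+\cT(x,-e)>0$ for $j=l$. By this triangular structure $\Psi$ is onto in $Y$. Lemma \ref{lem:trans} shows that, for almost every $Y$, all scenes of the family are $L$-rich on $\R^3$. The case $D=0$ is (a).

The splat scenes form countably many such families, each a countable union of compact parameter sets. For each compact parameter set and each $L$, the skies that make all its scenes $L$-rich on $\bar B$ form an open set. We have just shown that it is dense. Baire's theorem gives (b).

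In (c), openness was noted above. For density, we perturb $s$ by view-independent functions $h$ and use \eqref{eq:Psi} with $r=8$. Fix $x\in K$ and $t_0$ with $\sigma>0$ on $x+B_{t_0}$. Choose $\varphi\in C_c^\infty((0,t_0))$ with integral one. For $Y\in C^\infty(S^2)$, the smooth perturbation
\[
h(x+t\omega)=\varphi(t)\,Y(\omega)\,e^{\int_0^t\sigma(x+t'\omega)dt'}/\sigma(x+t\omega)
\]
adds exactly $Y$ to $u(x,\cdot)$. Taking $Y=(e'\cdot\omega)^l$ shows that $\Psi$ is onto. The remark after Lemma \ref{lem:trans} finishes the proof.
\end{proof}

\section{Proof of Uniqueness}\label{app:uniq}

Fix $L$ and $J\ge L+8$. By the proof of Theorem \ref{thm:gen}(a) for the empty scene, $(L,J)$-rich functions exist.

\subsection{An estimate at one complex frequency}

Near the equator write $\omega=(\sqrt{1-\mu^2}\cos\phi,\sqrt{1-\mu^2}\sin\phi,\mu)$. For a function $W$ defined there, let $W_j(\phi)$ be its Taylor coefficients in $\mu$ at $0$. For $0<t\le1$ put
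\[
|W|_{t,m}=\sum_{j=0}^Jt^j\|W_j\|_{C^m(S^1)},\qquad\text{so that}\qquad |VW|_{t,m}\le C|V|_{1,m}|W|_{t,m}.
\]
The functions $e^{ik\phi}(1-\mu^2)^{|k|/2}\mu^j$ with $|k|+j\le L$ form a basis of $\cP_L$. Let $\Lambda W$ list the $k$-th Fourier coefficient of $W_j$ for all $|k|+j\le L-1$. In this basis $\Lambda$ is unitriangular on $\cP_{L-1}$. So there is a unique $\Pi W\in\cP_{L-1}$ with $\Lambda\Pi W=\Lambda W$. Our gauge condition is $\Pi W=0$.

\begin{lem}\label{lem:symbol}
Let $g$ be $(L,J)$-rich and $m\ge0$. There is $C$ such that the following hold for all $\zeta=(\eta,\zeta_3)\in(\R^2\setminus\{0\})\times\C$, with $t=|\eta|/|\zeta|$, and all $W$ regular enough for the right sides to be defined.
\begin{enumerate}
\item[(i)] $|\eta|\,|W|_{t,m}\le C\,|(\omega\cdot\zeta)W|_{t,m+J+1}$.
\item[(ii)] If $\Pi W=0$, $A\in\C$ and $P\in\cP_L$, then $|A|+|P|_{t,m}\le C\,|(\omega\cdot\zeta)W-Ag-P|_{t,J+2}$.
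\end{enumerate}
\end{lem}

\begin{proof}
\emph{Rescaling.} Let $\cA_m=C^m(S^1)[\lambda]/(\lambda^{J+1})$, normed by the sum $\|\cdot\|_m$ of the $C^m$ norms of the coefficients. The substitution $\mu=t\lambda$ is a ring homomorphism $S_tW=\sum_{j\le J}t^jW_j\lambda^j$, with $\|S_tW\|_m=|W|_{t,m}$. It preserves the condition $\Lambda W=0$. Write $\eta=|\eta|(\cos\phi_0,\sin\phi_0)$ and $\kappa=\zeta_3/|\zeta|$, and set
\[
z_1=\sqrt{1-t^2\lambda^2}\,\cos(\phi-\phi_0),\qquad z_2=\sqrt{1-t^2\lambda^2}\,\sin(\phi-\phi_0).
\]
Then $S_t(\omega\cdot\zeta)=|\eta|\,\ell$, where $\ell=z_1+\kappa\lambda$. The space $\cP_L^t=S_t\cP_L$ has the basis
\[
e^{ik\phi}(1-t^2\lambda^2)^{|k|/2}\lambda^j,\qquad |k|+j\le L .
\]
We define $\cP_L^0$ by the same formula, and these elements remain independent at $t=0$. For every $t\in[0,1]$, the space $\cP_L^t$ consists of the polynomials of degree at most $L$ in $z_1,z_2,\lambda$, because $z_1^2+z_2^2=1-t^2\lambda^2$. Also $\Lambda$ is injective on $\cP_{L-1}^t$. All these objects, and $S_tg$, are continuous on the compact set of $(\phi_0,t,\kappa)$ with $t\ge0$ and $t^2+|\kappa|^2=1$. We work on this set with $V=|\eta|S_tW$.

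\emph{Division.} Write $\ell=\sum_l\ell_l\lambda^l$ and $\ell V=G$. Then $\ell_0V_j=G_j-\sum_{l=1}^j\ell_lV_{j-l}$. The function $\ell_0=\cos(\phi-\phi_0)$ has simple zeros, so $\|h\|_{C^l}\le C\|\ell_0h\|_{C^{l+1}}$ for every $l$. By induction $\|V_j\|_{C^{m+J-j}}\le C\|G\|_{m+J+1}$. This proves (i). The same recursion shows that $V\in\cA_0$ is smooth if $\ell V$ is smooth, and zero if $\ell V=0$.

\emph{Compactness.} The coefficients of $P$ are trigonometric polynomials of degree at most $L$, so it suffices to prove (ii) for $m=0$. If it fails, there is a sequence of parameters, and of $V_n$, $A_n$ and $P_n\in\cP_L^{t_n}$, with
\[
\Lambda V_n=0,\qquad |A_n|+\|P_n\|_0=1,\qquad \|\ell^{(n)}V_n-A_nS_{t_n}g-P_n\|_{J+2}\to0 .
\]
By division, $V_n$ is bounded in $\cA_1$. Along a subsequence the parameters, $A_n$ and $P_n$ converge, and $V_n$ converges in $\cA_0$. The limit satisfies
\begin{equation}\label{eq:limit}
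\ell V=A\,S_tg+P,\qquad \Lambda V=0,\qquad P\in\cP_L^t,\qquad |A|+\|P\|_0=1,
\end{equation}
and $V$ is smooth. Using $z_1=\ell-\kappa\lambda$ and $z_2^2=1-t^2\lambda^2-z_1^2$, write
\[
P=\ell Q+R_0(\lambda)+z_2R_1(\lambda),\qquad Q\in\cP_{L-1}^t,\quad \deg R_0\le L,\quad \deg R_1\le L-1 .
\]

\emph{Restriction to $\ell=0$.} Let $\vartheta(\lambda)$ be the formal series $\arcsin(\kappa\lambda/\sqrt{1-t^2\lambda^2})$. Replace each smooth coefficient by its Taylor series at $\phi_0\pm\pi/2$, and substitute $\phi=\phi_0\pm(\pi/2+\vartheta(\lambda))$. This defines two ring homomorphisms into $\C[\lambda]/(\lambda^{J+1})$, under which
\[
z_1\mapsto-\kappa\lambda,\qquad \ell\mapsto0,\qquad z_2\mapsto\pm\sqrt{1-(t^2+\kappa^2)\lambda^2}.
\]
Let $e'=(\cos\phi_0,\sin\phi_0,0)$, $e=(-\sin\phi_0,\cos\phi_0,0)$ and $e_3=(0,0,1)$. The point with coordinates $(\phi,t\lambda)$ is $z_1e'+z_2e+t\lambda e_3$. Its component in $e^\perp$ is sent to $\lambda v$, where $v=-\kappa e'+te_3\ne0$. By the chain rule, the two images of $S_tg$ add up to $\sum_{j\le J}c_j(g;e,v)\lambda^j$. Adding the two images of \eqref{eq:limit} gives
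\[
0=A\sum_{j\le J}c_j(g;e,v)\lambda^j+2R_0(\lambda).
\]
Richness forces $A=0$, and then $R_0=0$. Subtracting the two images gives $R_1=0$. Thus $\ell(V-Q)=0$, so $V=Q$. Now $\Lambda Q=0$ gives $Q=0$ and $P=0$, which contradicts \eqref{eq:limit}.
\end{proof}

\subsection{A Carleman estimate}

For $\tau\ge1$ and $\nu\in\mathbb Z^3$, put $\zeta_\nu=\nu+(\frac12,0,i\tau)$, and define $\eta_\nu$ and $t_\nu$ as in Lemma \ref{lem:symbol}. The shift by $\frac12$ ensures that $|\eta_\nu|\ge\frac12$. For $h(x,\omega)$ supported in $x\in B$ and defined for $\omega$ near the equator, set
\[
\hat h_\nu=\int h(x,\cdot)\,e^{-i\zeta_\nu\cdot x}\,dx,\qquad [h]_m^2=\sum_\nu|\hat h_\nu|_{t_\nu,m}^2 .
\]
Up to normalization, the $\hat h_\nu$ are the Fourier coefficients of $e^{\tau x_3-ix_1/2}h$ on $(-\pi,\pi)^3$. Let $N=5J+7$. For $m\le2J+3$ we have, uniformly in $\tau$,
\begin{align}
[h]_m&\le Ce^{\tau z}\|h\|_{C^N}\quad\text{if }h\text{ is supported in }\{x_3\le z\},\label{eq:upper}\\
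[bh]_m&\le C\|b\|_{C^N(B_2\times S^2)}\,[h]_m.\label{eq:mult}
\end{align}
The first bound follows from $t_\nu\le1$, the embedding $H^{m+1}(S^1)\subset C^m(S^1)$ and Parseval's identity.

For the second, multiply $b$ by a cutoff in $C_c^\infty(B_2)$ equal to one on $B$, and let $b_\nu$ be its ordinary Fourier coefficients. Then $|b_\nu|_{1,m}\le C(1+|\nu|)^{-2J-4}\|b\|_{C^N}$. Between $\nu$ and $\nu'$, each of $|\eta_\nu|$ and $|\zeta_\nu|$ changes by a factor of at most $1+2|\nu-\nu'|$. Hence $t_\nu\le(1+2|\nu-\nu'|)^2t_{\nu'}$, and
\[
|\widehat{(bh)}_\nu|_{t_\nu,m}\le C\sum_{\nu'}|b_{\nu-\nu'}|_{1,m}\,(1+2|\nu-\nu'|)^{2J}\,|\hat h_{\nu'}|_{t_{\nu'},m}.
\]
Young's inequality gives \eqref{eq:mult}.

From now on $a$ and $\alpha$ depend on $x$ only, and $F$ takes values in $\cP_L$.

\begin{prop}\label{prop:carl}
Let $g$ be $(L,J)$-rich. There are $\eps,C>0$ with the following property. Suppose that $\|a\|_{C^N(B_2)}\le\eps$ and $\|u-g\|_{C^N(B_2\times S^2)}\le\eps$. Let $w,\alpha,F,G$ be of class $C^N$ and supported in $x\in B$, with $\Pi w=0$ and
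\begin{equation}\label{eq:lin}
(X-a)w=\alpha u+F+G
\end{equation}
for $\omega$ near the equator. Then $[\alpha]_0+[F]_0\le C[G]_{2J+3}$ for all $\tau\ge1$.
\end{prop}

\begin{proof}
Let $\mathcal N=[\alpha]_0+[F]_{2J+3}$, which is finite by \eqref{eq:upper}. Note that $[\alpha]_m$ does not depend on $m$. Rewrite \eqref{eq:lin} as $Xw-\alpha g-F=aw+\alpha(u-g)+G$. Apply Lemma \ref{lem:symbol}(ii) with $W=i\hat w_\nu$ at each frequency, and then \eqref{eq:mult}. This gives
\[
\mathcal N\le C\eps\,([w]_{J+2}+\mathcal N)+C[G]_{J+2}.
\]
Next we use the integrating factor
\begin{equation}\label{eq:factor}
b(x,\omega)=\exp\Bigl(-\int_{-x\cdot\omega}^0a(x+r\omega)\,dr\Bigr),\qquad X(bw)=b\,(\alpha u+F+G).
\end{equation}
For $\eps\le1$, both $b$ and $b^{-1}$ are bounded in $C^N(B_2\times S^2)$. Lemma \ref{lem:symbol}(i), the bound $|\eta_\nu|\ge\frac12$ and \eqref{eq:mult} give
\[
[w]_{J+2}\le C[bw]_{J+2}\le C[X(bw)]_{2J+3}\le C(\mathcal N+[G]_{2J+3}).
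\]
Substitute this into the first inequality and take $\eps$ small.
\end{proof}

\subsection{Unique continuation}

\begin{prop}\label{prop:lin}
Let $u$ be smooth and $(L,J)$-rich on a compact set $K$, and put $N'=N+L+1$. Let $a,\alpha,F,w$ be of class $C^{N'}$ and satisfy $(X-a)w=\alpha u+F$ on $\R^3\times\Sigma$. Suppose that $\supp\alpha\subset K$ and that $w$ has compact support in $x$. Then, for every $x$, we have $\alpha(x)=0$, and $w(x,\cdot)$ agrees on $\Sigma$ with an element of $\cP_{L-1}$.
\end{prop}

\begin{proof}
Let $S$ be the closure of the set where the conclusion fails. It is compact. Suppose that it is nonempty.

\emph{Choice of coordinates.} Take $x_0\in S$ farthest from $-De_3$. For large $D$, the great circle orthogonal to $x_0+De_3$ lies in $\Sigma$. After a rigid motion we have $x_0=0$, the open set $\Sigma$ contains the equator, and
\begin{equation}\label{eq:parab}
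S\subset\{x_3\le-c|x|^2\}\qquad\text{for some }c>0 .
\end{equation}
Richness and the spaces $\cP_L$ are invariant under this motion. Replace $w$ by $w-\Pi w$ and $F$ by $F-(X-a)\Pi w$. The equation still holds, all functions are $C^N$, and $\Pi w=0$. Now $\alpha$ and $w$ vanish outside $S$, and hence so does $F$.

\emph{Dilation.} Replace $w,u$ by their values at $\delta x$, and $a,\alpha,F$ by $\delta$ times their values at $\delta x$. The equation is preserved, and \eqref{eq:parab} holds with a new $c$. If $0\in K$, the hypotheses of Proposition \ref{prop:carl} on $a$ and $u$ hold with $g=u(0,\cdot)$ once $\delta$ is small. If $0\notin K$, then $\alpha=0$ on $B_2$ for small $\delta$, and there we replace $u$ by any fixed $(L,J)$-rich $g$.

\emph{Vanishing near $0$.} Let $\chi\in C_c^\infty(B)$ equal one on $B_{1/2}$. Then $(\chi w,\chi\alpha,\chi F)$ solves \eqref{eq:lin} with $G=(X\chi)w$. By \eqref{eq:parab}, $G$ is supported in $\{x_3\le-c/4\}$. Proposition \ref{prop:carl} and \eqref{eq:upper} give
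\[
[\chi\alpha]_0+[\chi F]_0\le Ce^{-c\tau/4}.
\]
On $\cP_L$, $|\cdot|_{1,0}$ is a norm and $|\cdot|_{t,0}\ge t^J|\cdot|_{1,0}$. Also $t_\nu^{-1}\le C\tau(1+|\nu|)$. So $e^{\tau x_3-ix_1/2}\chi F$ has norm at most $C\tau^Je^{-c\tau/4}$ in the periodic space $H^{-J}$.

Let $\Omega=\{x_3>-c/8\}$ and $\varphi\in C_c^\infty(B\cap\Omega)$. The function $e^{-\tau x_3+ix_1/2}\varphi$ has $H^J$ norm at most $C\tau^Je^{c\tau/8}$. Pairing the two and letting $\tau\to\infty$ gives $\int\chi F\varphi\,dx=0$. The same argument applies to $\alpha$. Since $S\cap\Omega\subset B_{1/2}$, both $\alpha$ and $F$ vanish on $\Omega$.

Thus $(X-a)w=0$ on $\Omega\times\Sigma$. For $x\in\Omega$, one of the two half-lines $x\pm t\omega$, $t\ge0$, stays in $\Omega$ and eventually leaves $S$. Uniqueness for linear ordinary differential equations gives $w(x,\omega)=0$. So $S$ misses the open set $\Omega$, which contains $0$. This is a contradiction.
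\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniq}]
Let $w=u'-u$. For $|x|>1$,
\begin{equation}\label{eq:ext}
w(x,\omega)=\begin{cases}0&\text{if }x\cdot\omega>-\sqrt{|x|^2-1},\\ (I'-I)(x-(x\cdot\omega)\omega,\omega)&\text{if }x\cdot\omega<0.\end{cases}
\end{equation}
Indeed, the forward ray misses $B$ in the first case, and the backward ray misses it in the second. If $I'=I$ on $\Gamma$, then $w=0$ on $\{|x|>1\}\times\Sigma$.

Apply Proposition \ref{prop:lin} to \eqref{eq:diff}, with $a=\sigma'$, $\alpha=\sigma'-\sigma$ and $F=f-f'$. It gives $\sigma'=\sigma$ and $w=p$ on $\R^3\times\Sigma$, where $p=\Pi w$ is smooth and vanishes outside $B$. Hence $f-f'=(X-\sigma)p$ for $\omega\in\Sigma$. Both sides are polynomials in $\omega$, so the identity holds on all of $S^2$.

Conversely, suppose that $\sigma'=\sigma$ and $f'=f-(X-\sigma)p$. Then $u+p$ solves the transport equation of the second scene and equals $E$ far ahead. So $u'=u+p$, and $I'=I$ in all directions.
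\end{proof}

\section{Proof of Stability}\label{app:stab}

Fix $J\ge L+8$ such that $u$ is $(L,J)$-rich on $K$. Choose a smooth $\psi\ge0$ on $S^2$ that is positive exactly on $\Sigma'=\{|\omega_3|<\gamma/2\}$. Let $\Pi_0$ be the orthogonal projection onto $\cP_{L-1}$ in $L^2(\psi^2d\omega)$. We first give an analogue of Lemma \ref{lem:symbol} for real frequencies.

\begin{lem}\label{lem:real}
The following hold uniformly in $\xi\in\R^3\setminus\{0\}$, $x_0\in K$ and $V\in C^\infty(S^2)$, with $g=u(x_0,\cdot)$.
\begin{enumerate}
\item[(i)] $|\xi|\,\|V\|_{H^l}\le C_l\|(\omega\cdot\xi)V\|_{H^{l+1}}$ for each integer $l\ge0$.
\item[(ii)] If $V\perp\psi\cP_{L-1}$, $A\in\C$ and $P\in\cP_L$, then $|A|+\|P\|\le C\|(\omega\cdot\xi)V-\psi(Ag+P)\|_{H^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $|\xi|=1$. Put $\mu=\omega\cdot\xi$ and $G=\mu V$. Near $\mu=0$ we have $V(\phi,\mu)=\int_0^1(\partial_\mu G)(\phi,r\mu)\,dr$. Minkowski's inequality and $\int_0^1r^{-1/2}dr<\infty$ give (i) there. Away from $\mu=0$ it is clear.

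If (ii) fails, take a sequence with left side one and right side tending to zero. By (i), $V_n$ is bounded in $H^1$. Along a subsequence $\xi_n$, $x_{0,n}$, $A_n$ and $P_n$ converge, and $V_n$ converges in $L^2$. In the limit $(\omega\cdot\xi)V=\psi(Ag+P)$. The functions $(\omega\cdot\xi_n)V_n$ converge in $H^2\subset C^0$, so $\psi(Ag+P)$ vanishes on the great circle $\xi^\perp$.

Choose an orthonormal basis $e,v$ of $\xi^\perp$ with $e$ on the equator. Since $\psi>0$ near $\pm e$, we have $(Ag+P)_e(\lambda v)=0$ for small real $\lambda$. Richness gives $A=0$. Then $P$ vanishes on an arc of the circle, hence on the whole circle, so $P=(\omega\cdot\xi)Q$ with $Q\in\cP_{L-1}$. Thus $V=\psi Q$, and orthogonality gives $Q=0$. So $A=0$ and $P=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Put $q=N'+3$ and $m=2q+2$, and write $\|h\|_{j,l}$ for the norm of $\psi h$ in $H^j(\R^3;H^l(S^2))$. Consider smooth solutions $(w,\alpha,F,G)$ of \eqref{eq:lin} on $\R^3\times S^2$ that are supported in $x\in B_2$. Assume that $\Pi_0w=0$, $\supp\alpha\subset K$, $\supp a\subset\bar B$ and $\|a\|_{C^m}\le R$. We claim that
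\begin{equation}\label{eq:claim}
\mathcal N:=\|\alpha\|_{H^q}+\|F\|_{H^q}\le C\|G\|_{q,q+2}.
\end{equation}

\emph{Two a priori bounds.} Take the Fourier transform in $x$ of $\psi$ times \eqref{eq:factor}. Lemma \ref{lem:real}(i) and Poincar\'e's inequality give
\begin{equation}\label{eq:E1}
\|w\|_{q+1,q+1}\le C(\mathcal N+\|G\|_{q,q+2}).
\end{equation}
Next take a finite smooth partition of unity $(\chi_j)$ on $\R^3$. One member vanishes on $K$, and each of the others is supported in a ball of radius $\delta$ about a point $x_j\in K$. For the first member choose any $x_j\in K$. With $g_j=u(x_j,\cdot)$,
\[
X(\chi_jw)-\chi_j\alpha g_j-\chi_jF=\chi_j\alpha(u-g_j)+(X\chi_j+a\chi_j)w+\chi_jG .
\]
By the Leibniz rule, $\|\chi_j\alpha(u-g_j)\|_{q,2}\le C\delta\|\chi_j\alpha\|_{H^q}+C\|\chi_j\alpha\|_{H^{q-1}}$, with $C$ independent of $\delta$. Apply Lemma \ref{lem:real}(ii) at each frequency, fix $\delta$ small enough to absorb the first term, and sum over $j$. This gives
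\begin{equation}\label{eq:E2}
\mathcal N\le C(\|G\|_{q,2}+\|w\|_{q,2}+\|\alpha\|_{H^{q-1}}).
\end{equation}

\emph{Removing the lower order terms.} If \eqref{eq:claim} fails, there are solutions with $\mathcal N_n=1$ and $\|G_n\|_{q,q+2}\to0$. By \eqref{eq:E1} and compact embeddings, we may assume that $\psi w_n$ converges in $H^q(\R^3;H^q(S^2))$, that $\alpha_n$ and $F_n$ converge in $H^{q-1}$, and that $a_n$ converges in $C^{N'}$. All these convergences imply convergence in $C^{N'}$. The limit satisfies the hypotheses of Proposition \ref{prop:lin} on the band $\Sigma'$. So $\alpha=0$, and $w$ agrees on $\Sigma'$ with a $\cP_{L-1}$-valued function. As $\Pi_0w=0$, we get $\psi w=0$. The right side of \eqref{eq:E2} then tends to zero, a contradiction. This proves \eqref{eq:claim}.

\emph{Application to two scenes.} Let $\chi\in C_c^\infty(B_2)$ equal one near $\bar B$. Put
\[
p=\Pi_0(\chi(u'-u)),\qquad w=\chi(u'-u)-p,\qquad F=f-f'-(X-\sigma')p .
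\]
By \eqref{eq:diff}, equation \eqref{eq:lin} holds with $a=\sigma'$, $\alpha=\sigma'-\sigma$ and $G=(X\chi)(u'-u)$. The two open regions in \eqref{eq:ext} cover $\supp\nabla\chi\times S^2$, so $\|G\|_{q,q+2}\le C\|I'-I\|_{C^m(\Gamma)}$. By \eqref{eq:claim}, the same quantity bounds $\|\alpha\|_\infty+\|F\|_\infty$ up to a constant.

Finally, $(X-\sigma')(u'-u-p)=\alpha u+F$ for every $\omega\in S^2$. The function $u'-u-p$ vanishes at $y+2\omega$ and equals $(I'-I)(y,\omega)$ at $y-2\omega$. Integrating between these points gives $|I'-I|\le C(\|\alpha\|_\infty+\|F\|_\infty)$ on all rays.
\end{proof}

\section{Proofs for the Applications}\label{app:appl}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We may assume that $h$ and $s$ have compact support. Their convolutions with $\delta^{-3}\rho(\cdot/\delta)$ converge to them in $C^M(\bar B)$ as $\delta\to0$. Riemann sums for these convolutions are finite splat models, and they too converge in $C^M(\bar B)$. So the true scene is a $C^M$ limit of elements of $\mathcal C_{M,R}$. Writing
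\[
\mathcal R_n(d)=\frac1n\sum_i\bigl(d(Z_i)^2-2\xi_id(Z_i)\bigr),
\]
we obtain $\mathcal R_n(\hat I-I)\le1/n$.

As the scene ranges over $\mathcal C_{M,R}$, the functions $I'-I$ are bounded in $C^M$ on a neighborhood of the four-dimensional compact set $\bar\Gamma$. They therefore have a $\delta$-net in the uniform norm with logarithmic size at most $C\delta^{-4/M}$ \cite{KT}. Let $\|\cdot\|$ be the $L^2$ norm for the uniform law on $\Gamma$. Each summand of $\mathcal R_n(d)$ has mean $\|d\|^2$, and $j$-th absolute moment at most $j!\,C^j\|d\|^2$ for $j\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
\[
\mathcal R_n(d)\ge\tfrac12\|d\|^2-C(\delta^{-4/M}+t)/n\qquad\text{for all }d\text{ in the net}.
\]
Moving to the nearest point of the net changes $\mathcal R_n$ by at most $C\delta(1+\frac1n\sum_i|\xi_i|)$. With $\delta=n^{-M/(M+4)}$ we get $\|\hat I-I\|^2=O_{\mathbb P}(n^{-M/(M+4)})$.

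Let $m$ be given by Theorem \ref{thm:stab} for $K=\bar B$, and let $M>m+3$. The embedding $H^{m+3}(\Gamma)\subset C^m(\Gamma)$ and interpolation give $\|\hat I-I\|_{C^m(\Gamma)}\le C\|\hat I-I\|^{1-(m+3)/M}$. Apply Theorem \ref{thm:stab} and take $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scat}]
\emph{A medium is a scene.} Equations \eqref{eq:rte} and \eqref{eq:scat} read $u=\mathcal Ku+\cT E$. Since $\int\mathsf k\,d\omega'\le\sigma$, the positive operator $\mathcal K$ has norm at most $1-e^{-2\|\sigma\|_\infty}<1$ on bounded continuous functions. So there is a unique solution $u_E$, and it is linear in $E$.

Let $\mathcal K_z$ be the operator with coefficients translated by $z\in\R^3$. It depends smoothly on $z$ in operator norm, and $u_E(\cdot+z,\cdot)=(1-\mathcal K_z)^{-1}(\cT(\cdot+z,\cdot)E)$. Hence each $x$-derivative of $u_E$ is continuous and bounded by a multiple of $\|E\|_\infty$. By \eqref{eq:scat}, $(\sigma,f)$ is then a scene of finite degree, and for every $j$,
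\begin{equation}\label{eq:smoothing}
\|u_E-\cT E\|_{C^j(\bar B\times S^2)}\le C_j\|E\|_\infty .
\end{equation}

\emph{Extinction.} Fix any $L$, a point $x\in\bar B$ and a test \eqref{eq:tests}. We claim that the map \eqref{eq:Psi}, with $r=8$ and $u=u_E$, is onto as a function of $E$. Otherwise a nontrivial combination $\sum_ja_j\Re\,c_j$ vanishes for all $E$. Let $l\ge1$ be the largest index with $a_l\ne0$, and take $E=\cos(\lambda\,e'\cdot\omega-l\pi/2)$. By \eqref{eq:smoothing}, the combination equals
\[
a_l\,\bigl(\cT(x,e)+\cT(x,-e)\bigr)\lambda^l/l!+O(\lambda^{l-1}),
\]
which is nonzero for large $\lambda$. This proves the claim.

By the remark after Lemma \ref{lem:trans}, the skies for which $u_E$ is $L$-rich on $\bar B$ are dense, and they form an open set. Intersect these sets over $L$. For a sky in the intersection, Theorem \ref{thm:uniq} gives $\sigma'=\sigma$.

\emph{Scattering coefficient.} Take $L=\deg\Phi$ and write $\Phi*u=\int\Phi(\omega\cdot\omega')u(x,\omega')\,d\omega'$. Then $U=\Phi*u$ is smooth, $\cP_L$-valued and positive, because $u\ge\cT E>0$. Theorem \ref{thm:uniq} gives $u'=u+p$ and
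\begin{equation}\label{eq:p}
(X-\sigma)p=(\sigma_s-\sigma_s')\,U-\sigma_s'\,\Phi*p .
\end{equation}
It suffices to show that $p=0$. This is clear if $L=0$, so let $L\ge1$.

Let $\pi_x$ be the orthogonal projection of $\cP_L$ onto $U(x,\cdot)^\perp$. Applying it to \eqref{eq:p} gives a homogeneous first order system for $p$ with smooth coefficients. Its principal symbol is $\mathsf A_x(\zeta)Q=\pi_x((\omega\cdot\zeta)Q)$, for $Q\in\cP_{L-1}$. This symbol is injective for every $\zeta\in\C^3\setminus\{0\}$. Indeed, suppose that $(\omega\cdot\zeta)Q=cU$. Evaluating at a unit vector orthogonal to $\Re\zeta$ and $\Im\zeta$ gives $c=0$, and so $Q=0$.

We finish with the classical argument for systems of finite type; compare \cite{Smith}. Fix $x$. The maximal minors of $\mathsf A_x(\zeta)$ are homogeneous, and their only common zero is $\zeta=0$. By the Nullstellensatz and Cramer's rule there is $l$ such that each monomial of degree $l$, times the identity, equals $\mathsf B(\zeta)\mathsf A_x(\zeta)$ for a matrix $\mathsf B$ homogeneous of degree $l-1$. Applying the operators $\mathsf B(\partial)$ to the system gives, near $x$,
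\[
|D^lp(x')|\le C|x'-x|\,|D^lp(x')|+C\sum_{j<l}|D^jp(x')| .
\]
Close to $x$ the first term can be absorbed. If $p$ vanishes to infinite order at $x$, Gr\"onwall's inequality along segments then shows that $p=0$ near $x$. The set of such points is therefore open and closed, and it contains the exterior of $\bar B$. Hence $p=0$, and \eqref{eq:p} gives $\sigma_s'=\sigma_s$.
\end{proof}

\end{document}
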